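# On the Memory Needed for Schema Finding in Large Web Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Crescenzi and Mecca showed that the nested schema behind a class of Web pages can be recovered from a rich set of pages produced by a prefix mark-up encoding. Their algorithm reads one page at a time and carries only its current wrapper forward. We ask how much any algorithm has to remember when the final wrapper is known to have at most $s$ tokens.

For a fixed alphabet of at least nine tags and pages in arbitrary order, the memory needed with $p$ passes is $\exp(\Theta(\sqrt{s/p}))$, up to factors polynomial in $s$. The upper bound is deterministic and does not depend on the number or size of the pages. The lower bound holds for randomized algorithms and short pages. Polynomial memory therefore takes $\Theta(s/\log^2 s)$ passes.

The same counting argument, based on integer partitions, applies to samples that need not be rich. Under an arbitrary distribution, $\exp(\Theta(\sqrt s))$ random pages are necessary and sufficient to find a language that covers three quarters of the distribution and contains nothing that the true wrapper rejects.

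## 1 Introduction

A data-intensive Web site may publish millions of pages from one short template. A wrapper generator reads some of these pages and returns a grammar about as long as the template. Since the input is huge and the output is small, one would like the working memory to be small too.

### 1.1 Background

Crescenzi and Mecca [2] model a page as the encoding of an instance of a nested type, built from tuples, lists and optional attributes. Their *schema finding problem* is to recover the type from a *rich* set of pages, one in which every feature of the type is seen to vary. For *prefix mark-up encodings* they give an algorithm, match, which starts from the first page and generalizes it against each later page.

The analysis in [2] is in terms of the size of the input. It does not relate the intermediate wrappers to the final one. It also argues that small random samples are rich, under independence assumptions on the cardinalities of lists.

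### 1.2 Before the Sample Is Rich

The markup does not reveal whether a table row is a tuple or a list. While all rows seen so far have two cells, the cells may be different attributes, and what is known about them must be kept apart. A later row with one cell shows that they are items of one list.

With $h$ such rows nested in one another there are $2^h$ positions. The last page may single out any one of them and collapse the others into lists. Hence a wrapper can grow exponentially before it shrinks.

Singling out a position has a price. Each time the final wrapper separates two branches, it must describe both of them down to the bottom. This takes about $h+(h-1)+\dots+1$ tokens, which suggests that a wrapper of length $s$ can afford $h\approx\sqrt s$. We show that this estimate gives the right exponent, for all wrappers and all algorithms.

## 2 Overview and Contributions

Throughout, the tag alphabet is fixed, the encoding is a prefix mark-up encoding, and a bound $s$ on the length of the wrapper is given. The lower bounds use nine tag names. We prove the following.

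- On rich inputs, schema finding can be solved deterministically in $p$ passes with $s^{O(1)}e^{\pi\sqrt{2s/p}}$ bits (Theorem 1).
- Every randomized $p$-pass algorithm needs $2^{\Omega(\sqrt{s/p})}/p^2$ bits on some rich input, even if no page has more than $s$ tokens (Theorem 2). So the growth of intermediate wrappers cannot be avoided by a better representation.
- Every set of pages contains $\exp(O(\sqrt s))$ pages that rule out the same wrappers of length at most $s$. This is tight. It is also the number of random pages needed, under the worst distribution, to learn without over-generalizing (Theorem 3).
- Schema finding is P-hard (Theorem 4).

The constants in the upper and lower exponents do not match. The hard sites are artificial and deeply nested, so these are worst-case statements.

Section 3 recalls the model and Section 4 states the problems. Section 5 introduces the pruning technique, and Section 6 gives the algorithm. The theorems are stated in Section 7 and related works are discussed in Section 8. The longer proofs are in the appendices.

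## 3 Preliminary Definitions

**Types and Instances.** As in [2], there is a basic type $U$ and three constructors:

- a *tuple* $[T_1,\dots,T_n]$ has basic, list or optional components, not all optional;
- a *list* $\langle T\rangle$ has a tuple type $T$, and its instances are non-empty;
- an *optional* $(T)?$ has a basic or list type $T$.

The outermost type is always a tuple. By induction, every instance of a basic, list or tuple type contains a data value.

A set of instances is *rich* if every list node of the type occurs with two different cardinalities, every optional node occurs both null and non-null, and every basic node occurs with two different values.

**Encodings and Wrappers.** Let $\Sigma$ be the set of tag names. Data values are non-empty strings over a disjoint alphabet $\Delta$, and each counts as one token, written $\#$. An encoding assigns to each node $\alpha$ of a type two non-empty strings of tags such that $start(\alpha)\,\#\,end(\alpha)$ is balanced. (The grammar for delimiters in [2] is slightly narrower, and our lower bounds comply with it.) An instance is encoded by writing the content of each node between its delimiters. The content of a null is empty.

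A *prefix mark-up encoding* satisfies two further conditions.

- *Wrapping:* for each non-leaf node $\alpha$, some tag opened in $start(\alpha)$ is closed in $end(\alpha)$.
- *Point of choice:* the tags delimiting a list or optional node do not occur in the delimiters of its child.

A *wrapper* is a regular expression $W=enc(\sigma)$, where $enc$ is a prefix mark-up encoding of a type $\sigma$. It has $\Delta^+$ at basic nodes, $(\cdot)^+$ under list nodes and $(\cdot)?$ under optional nodes. Its *length* $|W|$ is the number of occurrences of tags and of $\Delta^+$.

**Pages as Trees.** A *page* is a balanced string of tokens. We read it as an ordered tree under an artificial root of depth 0. Its other nodes are elements, labeled by tag names, and leaves labeled $\#$. A node is *full* if its subtree contains a $\#$.

## 4 Problem Formalization

### 4.1 Wrappers as Trees of Tests

Fix $s$ and a wrapper $W$ with $|W|\le s$. Ignoring its operators and reading $\Delta^+$ as $\#$ gives a tree $T_W$ with at most $s$ nodes.

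For a list or optional node $\alpha$, call the innermost element opened in $start(\alpha)$ and closed in $end(\alpha)$ the *container* of $\alpha$. By the wrapping condition its content has the form

$$u\,(x\,t\,y)^+\,w \qquad\text{or}\qquad u\,(x\,t\,y)?\,w .$$

Here $u,x,y,w$ are balanced strings of tags, and $t$ is a single tree, all of whose instances are full. No other element has an operator at the top level of its content.

The nodes of $T_W$ outside all these strings $u,x,y,w$ are called *live*. The *route* $r(e)$ of a live node $e$ describes the path from the root to $e$. It has the letter $i$ for a move to the $i$-th child of a non-container, and the letter $\star$ for a move from a container to its child $t$.

The *step* of a non-root node of a page consists of its position among its siblings, capped at $s+1$, and a bit telling whether it is full. The letter $i$ *agrees* with the steps of position $i$, and $\star$ agrees with the full steps. A route *selects* a node if it agrees, letter by letter, with the sequence of steps leading to that node.

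**Definition 1 (Keys).** Write the content of a page node $v$ with each full child replaced by $\star$, obtaining $g_0\star g_1\star\dots\star g_k$. The *signature* of $v$ is:

- $\bot$, if some $g_i$ is longer than $s$ or $g_1,\dots,g_{k-1}$ are not all equal;
- otherwise, the string itself if $k\le1$, and $g_0\star g_1\star g_k$ if $k\ge2$.

The key $\kappa_1(v)$ is the label of $v$ with its number of children, capped at $s+1$. The key $\kappa_2(v)$ is the label of $v$ with its signature.

**Definition 2 (Tests).** The *test* of a live node with label $\ell$ is:

| Live node | Test on a page node $v$ |
|---|---|
| non-container with $m$ children | $\kappa_1(v)=(\ell,m)$ |
| list container | $\kappa_2(v)\in\{(\ell,\ ux\star yw),\ (\ell,\ ux\star yx\star yw)\}$ |
| optional container | $\kappa_2(v)\in\{(\ell,\ uw),\ (\ell,\ ux\star yw)\}$ |

Each test asks that one key lie in a set of at most two values.

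**Proposition 1.** *A page is in $L(W)$ if and only if, for every live node $e$, every node selected by $r(e)$ passes the test of $e$.*

*Proof.* A subtree matches a non-container exactly when its root passes the test and its children match position by position. In a container, $u,x,y,w$ contain no data and every instance of $t$ is full. So a subtree matches a container exactly when its root passes the test and every full child matches $t$. The claim follows by induction on $T_W$. □

**Proposition 2.** *Let $X$ be the encoding of a rich set of instances, with wrapper $W$. For a live node $e$, let $V_i$ be the set of keys $\kappa_i$ of the nodes of $X$ selected by $r(e)$.*

1. *The node $e$ is a non-container if and only if $V_1=\{(\ell,m)\}$ for some $\ell$ and some $m\le s$.*
2. *If $e$ is a container, then $|V_2|\le2$, and $V_2$ determines the kind of $e$ and its test.*

*Consequently, $X$ determines $\sigma$ and $L(W)$.*

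*Proof.* By richness, $r(e)$ selects at least one node. If $e$ is a non-container, Proposition 1 gives the stated form of $V_1$. If $e$ is a container, richness gives two selected nodes with different numbers of children. Their keys $\kappa_1$ either differ or both have the count $s+1$.

For a list container, some cardinality is at least 2, so $V_2$ contains the signature $ux\star yx\star yw$. This signature determines the test. For an optional container, $V_2$ contains both allowed signatures, and neither has two stars.

The tests at depths below $D$ determine the routes of the live nodes at depth $D$. By induction, $X$ determines all tests, and hence $L(W)$. Finally, $\sigma$ is read off the nesting of containers and $\#$ leaves. The components of the outermost tuple are the topmost such nodes, from left to right, and the same rule applies inside each $t$. □

An expression for $L(W)$ is obtained from the tests by choosing, at each container, any $u,x,y,w$ that yield its test.

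### 4.2 The Two Problems

**Definition 3 (Streaming Schema Finding).**
*Input:* an integer $s$ and a stream of pages, in arbitrary order, that encode a rich set of instances of a type $\sigma$ under a prefix mark-up encoding with $|enc(\sigma)|\le s$.
*Output:* $\sigma$ and an expression for $L(enc(\sigma))$.
A $p$-pass algorithm reads the stream $p$ times from left to right.

**Definition 4 (Safe Learning).** A learner is given $s$, $\varepsilon$, and independent pages drawn from an unknown distribution on $L(W)$, where $|W|\le s$. With probability at least $2/3$, it must output a language $H\subseteq L(W)$ that misses a random page with probability at most $\varepsilon$.

The requirement $H\subseteq L(W)$ reflects the design of match, which generalizes only as far as the sample forces it to.

## 5 The Pruning Technique

We would like to keep a few keys for every route that the final wrapper might use. There are exponentially many routes. However, a short wrapper can only use routes that are cheap in the following sense, and cheap routes select few different sets.

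### 5.1 The Cost of a Route

The *record* of a node lying $d$ levels below a base node consists of its two keys and its *address*, the $d$ steps leading to it from the base. Routes of length $d$ select records through their addresses. Records of different nodes are regarded as distinct.

**Definition 5 (Cost).** Let $A$ be a set of records with addresses of length $d$, and let $r=r_1\cdots r_d$. Put $A_0=A$, and let $A_j$ consist of the records of $A_{j-1}$ whose $j$-th step agrees with $r_j$.

- If $r_j$ is a number, let $m_j$ count the positions other than $r_j$ that occur in the $j$-th steps of $A_{j-1}$.
- If $r_j=\star$, let $m_j=1$ if $A_j\ne A_{j-1}$, and $m_j=0$ otherwise.

Then
$$\mathrm{cost}(r,A)=\sum_{j=1}^d m_j\,(d-j+1).$$

Cost is *monotone*: it does not increase when $A$ is replaced by a subset. It also does not increase when we pass to a subset of $A_j$ and remove the first $j$ letters from $r$ and from the addresses, because the weights are measured from the bottom.

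**Lemma 1.** *Let $f$ be a live node of depth $D$, and let $e$ be a live node $d$ levels below it, with $r(e)=r(f)\,r$. Let $X$ be a set of pages that pass the tests of all live nodes of depth less than $D+d$. Let $A$ consist of the records of all nodes of $X$ lying $d$ levels below a node selected by $r(f)$. Then $\mathrm{cost}(r,A)$ is at most the number of nodes of $T_W$ with depth in $(D,D+d]$.*

*Proof.* Since these tests are passed, the page nodes of depth at most $D+d$ map into $T_W$, preserving depth and parents. Under a non-container, children are mapped by position. Under a container, full children go to $t$ and the other subtrees go to their copies in $u,x,y,w$.

Let $f=e_0,\dots,e_d=e$ be the path in $T_W$. Consider a record of $A_{j-1}\setminus A_j$. Its ancestor at depth $D+j$ is mapped to a child of $e_{j-1}$ other than $e_j$. That child therefore begins a downward path of $d-j+1$ nodes ending at depth $D+d$. If $r_j$ is a number, different positions give different children. So level $j$ contributes $m_j$ such paths. All these paths lie in disjoint subtrees hanging off $e_0,\dots,e_d$. □

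### 5.2 Counting the Cheap Routes

A *code* is a word $c_1\cdots c_d$ over $\{0,\star,1,2,\dots\}$. It describes a subset of $A$, obtained by starting from $A$ and processing $j=1,\dots,d$ in turn:

- $c_j=0$ keeps all current records;
- $c_j=\star$ keeps those whose $j$-th step is full;
- $c_j=i\ge1$ keeps those whose $j$-th position is the $i$-th smallest that occurs among the current records, and keeps none if there is no such position.

Put $\omega(0)=0$, $\omega(\star)=\omega(1)=1$, and $\omega(i)=i-1$ for $i\ge2$. The *weight* of the code is $\sum_j\omega(c_j)(d-j+1)$. Define

$$\Phi(b)=e^{\pi\sqrt{2b}}.$$

**Lemma 2.** *Every non-empty subset of $A$ selected by a route of cost at most $b$ is described by a code of weight at most $b$. For each $d$ there are at most $\Phi(b)$ such codes.*

*Proof.* Given the route, put $c_j=0$ if $m_j=0$, in which case $A_j=A_{j-1}$. Otherwise put $c_j=\star$ if $r_j=\star$. If $r_j$ is a number, let $c_j$ be its rank among the $m_j+1$ positions that occur. In all cases $\omega(c_j)\le m_j$, which proves the first claim.

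The generating function of one letter is $1+3z+z^2+z^3+\dots$, which is coefficientwise at most $(1-z)^{-3}$. So for every $\lambda>0$ the number of codes of weight at most $b$ is at most
$$e^{\lambda b}\prod_{n\ge1}(1-e^{-\lambda n})^{-3}.$$
We use the classical estimate
$$-\sum_{n\ge1}\ln(1-e^{-\lambda n})=\sum_{k\ge1}\frac1{k(e^{\lambda k}-1)}\le\frac{\pi^2}{6\lambda}.$$
It bounds the count by $\exp(\lambda b+\pi^2/(2\lambda))$. For $b>0$ take $\lambda=\pi/\sqrt{2b}$. For $b=0$ there is only one code. □

### 5.3 Operator *prune*

Operator $\mathit{prune}_b(A)$ considers each code of weight at most $b$, the subset $C$ that it describes, and each $i\in\{1,2\}$. It marks three records of $C$ with different keys $\kappa_i$. If $C$ has fewer than three such keys, it marks one record for each. At the end it deletes all unmarked records.

**Lemma 3.** *At most $6\Phi(b)$ records survive. Suppose that $\mathrm{cost}(r,A)\le b$, that $|Q|\le2$, and that $r$ selects a record with $\kappa_i\notin Q$. Then $r$ selects a surviving record with $\kappa_i\notin Q$.*

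*Proof.* By Lemma 2, there are at most $\Phi(b)$ codes, and one of them describes the set selected by $r$. The marked records of this set show either all of its keys $\kappa_i$ or three different ones. □

## 6 The Algorithm

### 6.1 Procedure *scan*

Pages may be too long to store, and the fullness of a node may be unknown until the node closes. We therefore prune from the bottom up.

Procedure $\mathit{scan}(\rho,d,b)$ takes a route $\rho$ of length $D$ and makes one pass. It keeps one global bucket of records, and one initially empty bucket for each open node of depth at most $D+d$. When a node $v$ of depth $j\le D+d$ closes, it does the following.

1. If $j=D+d$, put the record of $v$, with empty address, into the bucket of $v$.
2. If $j>D$, prepend the step of $v$ to every address in the bucket.
3. If $1\le j\le D$ and the step of $v$ does not agree with $\rho_j$, empty the bucket.
4. Move the bucket's records to the bucket of the parent, or to the global bucket if $j=0$. Apply $\mathit{prune}_b$ to the receiving bucket.

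The result is the global bucket.

### 6.2 Algorithm *findSchema*

Let $b=\lfloor s/p\rfloor$ and $D=0$. At the start of each pass, the tests of all live nodes of depth less than $D$ are known.

1. In one pass, run $\mathit{scan}(r(f),d,b)$ in parallel for all live nodes $f$ of depth $D$ and all $0\le d\le b$.
2. For $d=0,1,2,\dots$, do the following.
   - If there is no live node of depth $D+d$, output the result and halt.
   - If $T_W$ has more than $b$ nodes with depth in $(D,D+d]$, set $D:=D+d$ and return to step 1.
   - Otherwise consider each live node $e$ of depth $D+d$. Write $r(e)=r(f)\,r$ with $f$ of depth $D$. Find the test of $e$ by the rule of Proposition 2, applied to the records that $r$ selects in the result of $\mathit{scan}(r(f),d,b)$.

The two conditions in step 2 can be checked, because the tests at depths less than $D+d$ determine the shape of $T_W$ down to depth $D+d$.

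## 7 Correctness and Complexity

**Theorem 1 (Correctness).** *For $1\le p\le s$, findSchema solves streaming schema finding in at most $p$ passes. It uses $s^{O(1)}\Phi(s/p)$ bits of memory and $s^{O(1)}\Phi(s/p)^2$ time per token.*

**Theorem 2 (Lower Bound).** *Let $|\Sigma|\ge9$. There is an absolute constant $c>0$ such that, for $1\le p\le s$, every randomized $p$-pass algorithm that solves streaming schema finding with probability at least $2/3$ uses at least*
$$c\cdot 2^{\,c\sqrt{s/p}}\big/p^2$$
*bits on some input. This holds even if every page has at most $s$ tokens and only the memory carried from one page to the next is counted.*

For $p=1$, Theorem 2 covers every correct procedure that, like match, retains only a current wrapper between pages.

**Corollary 1.** *Let $|\Sigma|\ge9$. Memory polynomial in $s$ is achievable with $O(s/\log^2s)$ passes, and requires $\Omega(s/\log^2s)$ passes.*

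*Proof.* The first claim is Theorem 1 with $p=\lceil s/\log^2 s\rceil$. If the memory is at most $s^a$ and $p\le s$, Theorem 2 gives $\sqrt{s/p}=O(\log s)$. □

**Theorem 3 (Number of Pages).**

1. *Every finite set $X$ of pages has a subset $X'$ of at most $6s\,\Phi(s)$ pages such that every wrapper of length at most $s$ that accepts all of $X'$ accepts all of $X$.*
2. *Safe learning is possible from $\lceil18s\,\Phi(s)/\varepsilon\rceil$ pages.*
3. *Let $|\Sigma|\ge9$ and $h=\lfloor\sqrt{s/17}\rfloor-1\ge4$. There is a set of $2^h$ pages in which no proper subset has the property in (1). Safe learning with $\varepsilon=1/4$ requires more than $2^{h-1}$ pages.*

Part (3) is consistent with the probabilistic estimate in [2], since its distributions never produce rich samples. It shows that some assumption on the distribution is needed to obtain polynomial bounds.

**Theorem 4 (Parallel Complexity).** *Let $|\Sigma|\ge9$. Computing $\sigma$ from a prefix mark-up encoding of a rich set of instances is P-hard under logarithmic-space reductions.*

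Appendix A proves Theorem 1 and parts (1) and (2) of Theorem 3. Appendix B proves the rest.

## 8 Related Works

The closest earlier work is by Grumbach and Mecca [7], who introduced schema finding. They give two polynomial on-line algorithms, with different buffer sizes, for their mark-up encodings. The model used here is that of [2], and the matching technique comes from [3]. Later work studies the complexity caused by nullable attributes [17] and the search for a smallest extraction grammar [1]. We know of no earlier bound, in terms of the length of the wrapper, that is tight for memory, passes or distribution-free sample size.

Flammarion et al. [4] study learning from a stream of positive examples when the target is an arbitrary deterministic automaton with $s$ states. For a fixed alphabet, exact identification then takes memory exponential in $s$. Their lower bound does not apply to wrappers, and Theorem 1 shows that wrappers need much less. Coarser models of bounded memory are considered in [11]. Bounds on passes and memory for XML, such as [6, 12], concern querying and validation, where the query or schema is given.

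Several of our tools are standard. The estimate in Lemma 2 is the elementary form of the Hardy–Ramanujan bound for partitions [9]. Pointer chasing is a usual source of pass lower bounds. Its complexity was studied in [16, 18], and we use the bound of Mao, Yang and Zhang [14].

Learning by intersecting all consistent hypotheses goes back to Natarajan [15], and the leave-one-out analysis to [10]. The quantity bounded in Theorem 3 is a one-sided version of the star number of Hanneke and Yang [8]. What is new is its value for wrappers, together with the cost argument and the constructions that determine it.

Finally, least upper bounds of templates resemble anti-unification of terms, which is in NC [13]. By Theorem 4, schema finding is not in NC unless NC = P.

## References

[1] Cetorelli, V., Atzeni, P., Crescenzi, V., and Milicchio, F. The smallest extraction problem. *PVLDB 14*, 11 (2021), 2445–2458.

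[2] Crescenzi, V., and Mecca, G. On automatic information extraction from large Web sites. Tech. Rep. RT-DIA-76-2003, Università Roma Tre, 2003.

[3] Crescenzi, V., Mecca, G., and Merialdo, P. RoadRunner: Towards automatic data extraction from large Web sites. In *VLDB* (2001).

[4] Flammarion, N., Pabbaraju, C., Papazov, H., Stouras, M., and Svensson, O. Space-efficient language generation in the limit. arXiv:2606.25777 (2026).

[5] Goldschlager, L. M. The monotone and planar circuit value problems are log space complete for P. *SIGACT News 9*, 2 (1977).

[6] Grohe, M., Koch, C., and Schweikardt, N. Tight lower bounds for query processing on streaming and external memory data. arXiv:cs/0505002 (2005).

[7] Grumbach, S., and Mecca, G. In search of the lost schema. In *ICDT* (1999), 314–331.

[8] Hanneke, S., and Yang, L. Minimax analysis of active learning. *JMLR 16* (2015).

[9] Hardy, G. H., and Ramanujan, S. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc. 17* (1918).

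[10] Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting {0,1}-functions on randomly drawn points. *Information and Computation 115* (1994).

[11] Kleinberg, J., Mehrotra, A., Saberi, A., and Velegkas, G. On language generation in the limit with bounded memory. arXiv:2605.30324 (2026).

[12] Konrad, C., and Magniez, F. Validating XML documents in the streaming model with external memory. arXiv:1012.3311 (2010).

[13] Kuper, G. M., McAloon, K. W., Palem, K. V., and Perry, K. J. A note on the parallel complexity of anti-unification. *J. Automated Reasoning 9* (1992).

[14] Mao, X., Yang, G., and Zhang, J. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996 (2024).

[15] Natarajan, B. K. On learning Boolean functions. In *STOC* (1987).

[16] Nisan, N., and Wigderson, A. Rounds in communication complexity revisited. In *STOC* (1991).

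[17] Yang, G., Ramakrishnan, I. V., and Kifer, M. On the complexity of schema inference from Web pages in the presence of nullable data attributes. In *CIKM* (2003).

[18] Yehudayoff, A. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing 29* (2020).

## A Proof of the Correctness Theorems

**Lemma 4.** *Let $A$ consist of the records of all nodes of the stream lying $d$ levels below a node selected by $\rho$. Suppose that $\mathrm{cost}(r,A)\le b$, that $|Q|\le2$, and that $r$ selects a record of $A$ with $\kappa_i\notin Q$. Then $r$ selects such a record in the result of $\mathit{scan}(\rho,d,b)$. The result is a subset of $A$.*

*Proof.* A record reaches the global bucket only after passing the checks in step 3, so the result is a subset of $A$.

Call a node a *witness* if it is selected by $\rho r$ and has $\kappa_i\notin Q$. The record of a witness is never removed in step 3. Suppose it is deleted when some bucket is pruned.

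If this is the bucket of a node $v$, then $v$ is an ancestor of the witness, so it is selected by a prefix of $\rho r$. There are two cases.

- The bucket is global, or $v$ has depth at most $D$. Then the bucket is a subset of $A$. Put $r'=r$.
- The node $v$ has depth $D+j$ with $j>0$. Then the bucket is a subset of $A_j$, with the first $j$ steps removed. Put $r'=r_{j+1}\cdots r_d$.

In both cases, monotonicity shows that $r'$ has cost at most $b$ on the bucket. By Lemma 3, $r'$ selects a surviving record with $\kappa_i\notin Q$, and the node of this record is again a witness. So once a witness has been recorded, some witness is always present. □

**Proof of Theorem 1.** Suppose that the algorithm is computing the test of a live node $e$ of depth $D+d$, and that the earlier tests are correct. At most $b$ nodes of $T_W$ have depth in $(D,D+d]$. In particular $d\le b$, so the required scan has been run. By Lemma 1, the route $r$ has cost at most $b$.

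Let $V_i'\subseteq V_i$ be the sets of keys of the surviving records selected by $r$. If $|V_i'|\le2$, Lemma 4 with $Q=V_i'$ gives $V_i'=V_i$. Hence $V_1'$ is a singleton exactly when $V_1$ is, and then the two are equal. For a container, $|V_2|\le2$ gives $V_2'=V_2$. By Proposition 2 the test is found correctly.

Every pass except the last moves $D$ past at least $b+1>s/p$ nodes of $T_W$. Since $T_W$ has at most $s$ nodes, there are at most $p$ passes.

A pass runs $O(s^2)$ scans. Pages in $L(W)$ have depth less than $s$, so each scan has $O(s)$ buckets. A bucket holds at most $12\Phi(b)$ records, each of $O(s\log s)$ bits.

Steps need one capped counter and one bit per open node. A signature needs only $g_0$, $g_1$ and the current gap, each cut off after $s+1$ tokens. The tokens of a child are appended to the current gap and withdrawn if the child turns out to be full.

This gives the memory bound. A pruning decodes at most $\Phi(b)$ codes on one bucket, which gives the time bound. □

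**Proof of Theorem 3, parts (1) and (2).** For each $0\le d<s$, apply $\mathit{prune}_s$ to the records of all nodes of depth $d$ in $X$. Let $X'$ consist of the pages that contain a survivor. Then $|X'|\le6s\,\Phi(s)$.

Suppose that a wrapper of length at most $s$ rejects a page of $X$. Choose a live node $e$ of least depth whose test is failed by a node of $X$ that $r(e)$ selects. Lemma 1, with $f$ the root, shows that $r(e)$ has cost at most $s$. By Lemma 3, some survivor selected by $r(e)$ fails the same test. By Proposition 1, the wrapper rejects a page of $X'$. This proves (1).

For (2), output the intersection $H$ of the languages of all wrappers of length at most $s$ that accept the sample. Clearly $H\subseteq L(W)$.

Consider $m+1$ independent pages, and the subset $X'$ given by (1). If one of the pages is missed by the hypothesis built from the other $m$, then it occurs only once and belongs to $X'$. By symmetry, the expected probability of a miss after $m$ pages is at most $6s\,\Phi(s)/(m+1)$. For the stated $m$ this is at most $\varepsilon/3$, and Markov's inequality completes the proof. □

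## B Proof of the Lower Bounds

### B.1 Plans and Their Pages

A *plan* is a finite ordered tree in which every node has at most two children. Given a finite non-empty family $P$ of plans, we build a tree of *classes*, which are sets of plan nodes. The first class is the set of all roots. A class $S$ is of one of three kinds.

- It is *terminal* if it contains only leaves. It then has no successor.
- It is *merged* if it contains both a unary and a binary node. Its only successor $S_*$ is the set of all children of its nodes.
- Otherwise it is *split*, and all its non-leaves have the same number $k$ of children. Its successors are $S_1,\dots,S_k$, where $S_i$ is the set of $i$-th children.

A class that contains a unary node thus has exactly one successor.

**Lemma 5.** *Each plan can be translated into two pages, of length linear in its size and independent of $P$, with the following property. The pages of any family $P$ encode a rich set of instances of a type $\sigma_P$ under a prefix mark-up encoding. The wrapper has at most 17 tokens per class, and $\sigma_P$ determines the shape of the class tree and the kind of each class.*

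*Proof.* Write $\mathsf a(w)$ for `<a>`$w$`</a>`. For a plan node $v$ and a data value $z\in\{0,1\}$, put

$$E_z(v)=\mathsf{ul}\big(\ \mathsf{li}(\mathsf{em}(z)\ \mathsf{div}(B_z(v)))\ \ F_z\ \big),$$

where $F_0$ is empty and $F_1=\mathsf{li}(\mathsf{em}(1)\,\mathsf{div}())$. For a leaf, $B_z(v)$ is empty. Let $\Lambda$ be $E_0$ of a leaf. If $v$ has children $v_1,\dots,v_k$, put

$$\begin{aligned}
R(w_1,\dots,w_k)&=\mathsf{tbody}(\mathsf{tr}(\mathsf{td}(w_1)\cdots\mathsf{td}(w_k))),\\
B_0(v)&=\mathsf{table}\big(R(E_0(v_1),\dots,E_0(v_k))\big),\\
B_1(v)&=\mathsf{table}\big(R(E_1(v_1),\dots,E_1(v_k))\ R(\Lambda,\dots,\Lambda)\big),
\end{aligned}$$

with $k$ copies of $\Lambda$. The two pages of a plan are $\mathsf{html}(E_z(\text{root}))$ for $z=0,1$.

We assign a type $\tau(S)$ to each class.

- If $S$ is terminal, $\tau(S)=\langle[U]\rangle$. The list is delimited by `ul` and the basic node by `em`. The tuple is delimited by `<li>` and `<div></div></li>`.
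- Otherwise $\tau(S)=\langle[U,(\langle\theta\rangle)?]\rangle$. The outer list, its tuple, the basic node, the optional and the inner list are delimited by `ul`, `li`, `em`, `div` and `table`, respectively. The tuple $\theta$ is as follows.
  - If $S$ is split, $\theta=[\tau(S_1),\dots,\tau(S_k)]$, delimited by `<tbody><tr>` and `</tr></tbody>`. The delimiters of each component are enclosed in an additional `td`.
  - If $S$ is merged, $\theta=[\langle[\tau(S_*)]\rangle]$. From the outside in, the delimiters are `tbody`, `tr` and `td`.

Let $\sigma_P=[\tau(S)]$ for the first class $S$, delimited by `html`. This type displays the class tree and the kinds of its classes.

Every node has wrapping delimiters. The point-of-choice condition compares {`ul`, `td`} with {`li`, `div`}, `div` with `table`, `table` with {`tbody`, `tr`}, and `tr` with `td`. So the encoding is a prefix mark-up encoding. Each class contributes at most eight elements and one $\Delta^+$, that is, at most 17 tokens.

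The string $\Lambda$ encodes an instance of every $\tau(S)$. By induction from the terminal classes upward, $E_z(v)$ encodes an instance of $\tau(S)$ for every $v\in S$.

For richness, choose $v\in S$, a non-leaf if possible, and compare $E_0(v)$ with $E_1(v)$. The `ul` list has cardinalities 1 and 2, and the basic node has values 0 and 1. If $S$ is not terminal, the optional is non-null in the first item and null in $F_1$, and the `table` list has cardinalities 1 and 2. If $S$ is merged, its unary and binary nodes give the `tr` list cardinalities 1 and 2. □

### B.2 Paths

A *path* of length $\ell$ is a plan with nodes $v_0,\dots,v_\ell$, where $v_\ell$ is a leaf. It is specified by two disjoint subsets of the *levels* $0,\dots,\ell-1$, its *turns* and its *marks*.

- At a mark $t$, the node $v_t$ has the single child $v_{t+1}$.
- At any other level, $v_t$ has two children, $v_{t+1}$ and a leaf. The node $v_{t+1}$ is the second child if $t$ is a turn, and the first child otherwise.

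Let $P$ be a family of paths that contains the *spine*, a path of length $n$ with no turns and no marks. Let $C_0$ be the first class, and let $C_{t+1}$ be the first successor of $C_t$.

For $t<n$, the class $C_t$ contains a binary node of the spine. So it is either merged, or split into $C_{t+1}$ and a *side class* $J_t$. We say accordingly that level $t$ is merged or split. A path follows $C_0,C_1,\dots$ until its first turn at a split level $t$, where it enters $J_t$. Therefore:

> $(*)$ A level $t<n$ is merged if and only if some path has a mark at $t$ and all its turns before $t$ are at merged levels.

**Proof of Theorem 4.** The monotone circuit value problem is P-complete [5]. Number the gates of a circuit $0,\dots,n-1$ in topological order. Take the spine of length $n$ and the following paths for each gate $t$, each of length $t+1$ and with its only mark at $t$:

- for a true input, one path with no turns;
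- for an AND gate, one path with turns at its inputs;
- for an OR gate, one path for each input, with a turn at that input.

By $(*)$, level $t$ is merged exactly when gate $t$ is true. The pages of Lemma 5 can be written in logarithmic space, and $\sigma_P$ shows which levels are merged. □

### B.3 Chasing Pointers

In the *$k$-step pointer chasing problem*, Alice has $f_A:[N]\to[N]$ and Bob has $f_B:[N]\to[N]$. Let $f_j=f_A$ for odd $j$ and $f_j=f_B$ for even $j$. Starting from $q_0=1$, put $q_j=f_j(q_{j-1})$. The players must find the parity of $q_k$. We use the following result [14, Corollary 1.3].

> Every randomized $(k-1)$-round protocol for this problem, in which Alice speaks first and the error is at most $1/3$, communicates $\Omega(N/k+k)$ bits.

Let $N=2^h$ with $h\ge1$. Identify $[N]$ with $\{0,1\}^h$ so that the last bit $q(h)$ is the parity of $q$. For $1\le i\le h$ and $c\in\{0,1\}$, define

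$$g(j,i,c)=4hj+2(i-1)+c\quad(0\le j\le k),\qquad a(j,i,c)=g(j,i,c)+2h\quad(0\le j<k).$$

These are exactly the levels below $n=4hk+2h$. Let $P$ consist of the spine of length $n$ and the following paths, for all $j<k$, all $i$ and $c$, and all $q\in\{0,1\}^h$.

| Path | Length | Turns | Marks |
|---|---|---|---|
| start | $2h$ | none | $g(0,i,q_0(i))$ for all $i$ |
| copy$(j,i,c)$ | $a(j,i,c)+1$ | $g(j,i,c)$ | $a(j,i,c)$ |
| comb$(j,i,c)$ | $a(j,i,c)+4h+1$ | $g(j,i,1-c)$ and $a(j,i,c)$ | the $4h$ levels after $a(j,i,c)$ |
| entry$(j,q)$ | $4hj+6h$ | $a(j,i,q(i))$ for all $i$ | $g(j+1,i,f_{j+1}(q)(i))$ for all $i$ |

The entries store the two functions. The combs collapse the entries that are not used, which keeps the wrapper short.

**Lemma 6.** *The levels $g(j,i,c)$ and $a(j,i,c)$ are merged if and only if $q_j(i)=c$. The family $P$ has $O(kh^2)$ classes.*

*Proof.* We prove the first claim by induction on the level, using $(*)$. The marks of a comb come after both its turns. By the induction hypothesis, those two levels are not both merged. So combs never cause a level to be merged, and three cases remain.

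- The levels $g(0,i,c)$ are decided by the start path.
- Level $a(j,i,c)$ is merged exactly when the turn $g(j,i,c)$ of its copy path is merged.
- The turns of entry$(j,q)$ are all merged exactly when $q=q_j$. So the merged levels among the $g(j+1,i,c)$ are the marks of entry$(j,q_j)$, which spell $q_{j+1}$.

We now count the classes. Only combs have non-leaves at depth $n$, and every comb has entered a side class by then. So $C_n$ is terminal. It remains to count the classes in the subtree of $J_t$, for a split level $t$. All non-leaves in this subtree belong to paths with a turn at $t$.

*Case $t=g(j,i,c)$.* At most two paths have a turn at $t$, namely copy$(j,i,c)$ and comb$(j,i,1-c)$. Both have length at most $t+6h+2$. Hence the subtree has at most two non-terminal classes, and at most four classes, at each of at most $6h+2$ depths.

*Case $t=a(j,i,c)$.* Since $t$ is split, $q_j(i)=1-c$, so level $g(j,i,1-c)$ is merged. Therefore comb$(j,i,c)$ enters $J_t$. It has unary nodes at depths $t+1,\dots,t+4h$, so the class at each of these depths has a single successor. The other paths with a turn at $t$ are entries of length $4hj+6h\le t+4h$. The subtree is thus a chain of $4h+1$ classes.

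The total is at most $n+1+O(hn)=O(kh^2)$. □

**Proof of Theorem 2.** Take $k=2p+1$. By Lemmas 5 and 6, there is an absolute constant $C$ such that the wrapper and all the pages of $P$ have at most $Cph^2$ tokens. Put $h=\lfloor\sqrt{s/(Cp)}\rfloor$. If $h=0$, the claim is trivial for a small enough constant in the theorem.

Suppose an algorithm uses $M\ge1$ bits. The stream begins with the pages of all the paths that do not depend on $f_B$, which Alice can generate. It continues with the pages of the remaining entries, which Bob can generate. By Lemma 5 this is a legal input, and by Proposition 2 the only correct output type is $\sigma_P$.

The players simulate the $p$ passes by exchanging the memory $2p-1$ times, always between two pages. Bob then reads from $\sigma_P$ whether level $g(k,h,1)$ is merged. By Lemma 6 this is the parity of $q_k$, and he announces it.

The protocol has $2p=k-1$ rounds and communicates at most $2pM$ bits. Hence $2pM=\Omega(2^h/k)$, that is, $M=\Omega(2^h/p^2)$. □

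### B.4 The Number of Pages

**Proof of Theorem 3, part (3).** For $q\in\{0,1\}^h$, let $\pi_q$ be the path of length $h+1$ with no marks and with turns at the levels $i-1$ for which $q(i)=1$. Let $x_q$ be its page for $z=0$.

Define a second plan $\pi'_q$. It follows the same $h$ binary choices as $\pi_q$ and ends in a leaf at depth $h$. At each of these choices, the other child begins a chain of unary nodes that ends in a leaf at depth $h+1$. Let $W_q$ be the wrapper that Lemma 5 gives for the family
$$\{\pi'_q\}\cup\{\pi_{q'}:q'\ne q\}.$$

Along the branch $q$, the classes at depths less than $h$ contain binary nodes and no unary nodes, so they are split. Each class that leaves this branch begins a chain of at most $h+1$ classes, because of the unary nodes of $\pi'_q$. The class at the end of the branch contains only leaves, since $\pi_q$ is absent. So there are at most $(h+1)^2$ classes, and $|W_q|\le17(h+1)^2\le s$.

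The wrapper $W_q$ accepts $x_{q'}$ for every $q'\ne q$. It rejects $x_q$, because it requires an empty `div` at the end of the branch $q$, where $x_q$ has a non-empty one. Hence no page can be dropped from $\{x_q: q\in\{0,1\}^h\}$, which proves the first claim.

For the second claim let $N=2^h\ge16$. Choose $q$ uniformly, take $W_q$ as the target, and draw $m\le N/2$ pages uniformly from the other $N-1$ pages. Given the sample, $q$ is uniform on at least $N/2$ unseen indices.

A successful hypothesis omits $x_q$ and at most $(N-1)/4$ of the other pages. So the set of indices that it omits has size at most $(N+3)/4$ and contains $q$. This happens with probability at most
$$\frac{N+3}{2N}<\frac23 .$$
Therefore, for some $q$, the learner succeeds with probability less than $2/3$. □
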